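# A dimension-free minimax bound for symmetric convex losses under quantum local asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a model that is quantum locally asymptotically normal in the sense of Yamagata, Fujiwara and Gill, and let $W$ be a centred normal vector whose covariance is the inverse SLD Fisher information. For every symmetric convex loss $\ell$, we show that the local asymptotic minimax risk lies between $\mathbb E\,\ell(W/11)$ and $\mathbb E\,\ell(\sqrt2\,W)$, in any dimension. For smooth finite dimensional i.i.d. models we determine when the classical lower bound $\mathbb E\,\ell(W)$ survives. If the tangent space is $\mathcal D$-invariant, it holds for all bowl-shaped losses. Otherwise a regular estimator violates it, already for a quartic loss.

## 1. Introduction

An experimenter holds a large quantum system whose state depends on an unknown $\theta\in\mathbb R^d$, and may measure it in any way. When the error is judged by a quadratic form, the best asymptotic performance is well understood. Often it is judged otherwise: by the largest error among many expectation values, by a matrix norm, or by the coverage of a confidence region. We ask how much the quantum Fisher information says about such losses.

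The classical answer is due to Hájek and Le Cam [18, Chapter 8]. Call a Borel function $\ell:\mathbb R^d\to[0,\infty)$ *bowl-shaped* if its sublevel sets are convex and symmetric about the origin.

**Proposition 1.1.** *Let a classical model be locally asymptotically normal with Fisher information $J>0$, and let $W\sim N(0,J^{-1})$. The limit law of a regular estimator is that of $W$ plus independent noise. For every bowl-shaped $\ell$, the local asymptotic minimax risk is at least $\mathbb E\,\ell(W)$.*

Kahn and Guţă [12] proved a strong quantum form of local asymptotic normality for the full i.i.d. model. Yamagata, Fujiwara and Gill [20] introduced a general form (QLAN), based on a quantum log-likelihood ratio. They used it to attain the Holevo bound, and left the convolution and minimax theorems open. Fujiwara and Yamagata [8] later proved a representation theorem under an additional hypothesis, $D$-extendibility, and derived tight bounds for quadratic losses; see also [21]. For those losses, the Holevo bound is at most twice the bound given by the symmetric logarithmic derivative (SLD) [2].

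Results on other criteria are more special. Hayashi [9] studied large deviations for one parameter. Karmakar, Lahiry and Yamagata [13] treated tests of a scalar functional in asymptotically $\mathcal D$-invariant models. Albarelli, Chessa and Rubio [1] bounded the cost of incompatibility in Bayesian problems with coordinatewise losses. The correlation inequality of Barthe and Cordero-Erausquin [3] applies to coherent states when the loss is plurisubharmonic and circularly symmetric.

The two usual routes to a general theorem are closed. First, there is no Gaussian convolution factor. For coherent states, the covariant measurement generated by the one-photon state has error density $\pi^{-1}|z|^2e^{-|z|^2}$, which vanishes at the origin. Second, a bound on the Fisher information of the error is too weak. Independent coordinates with density $\pi^{-1}\cos^2(x/2)$ on $[-\pi,\pi]$ have unit information and bounded maximum, whereas the maximum of $d$ standard normal variables is of order $\sqrt{\log d}$.

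The purpose of this paper is to show that a dimension-free form of Proposition 1.1 nevertheless holds for convex losses in every QLAN model, and to identify the smooth i.i.d. models in which the classical constant is valid.

The first result adapts information-theoretic proofs of Talagrand's majorizing measure theorem [17]. We borrow an identity for least squares that underlies Zadik's Bayesian proof [22]; related ideas are due to Liu [14], and the formulation in convex order follows van Handel [19]. The second result uses Hörmander's estimate in the manner of Berndtsson's curvature theorem [5].

Section 2 states the results, Section 3 gives applications, and Section 4 lists open questions. Section A of the supplementary material contains the proofs, and Section B states the results that we quote.

This work has three limitations. The constant $11$ is not optimal. Nonconvex bowl-shaped losses are bounded from below only in $\mathcal D$-invariant models. Finally, the estimators we construct depend on the reference point $\theta_0$, as in [20]. The lower bounds apply whether or not $\theta_0$ is known.

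## 2. Main results

### 2.1. Models, estimators and risk

For lists $X^{(n)}$ of observables and states $\rho^{(n)}$ on finite dimensional Hilbert spaces, write $(X^{(n)},\rho^{(n)})\rightsquigarrow N(b,J)$ if, for all complex vectors $\xi_1,\dots,\xi_r$,
$$
\operatorname{Tr}\rho^{(n)}\prod_{t=1}^r e^{\mathrm i\xi_t\cdot X^{(n)}}\to
\exp\Big(\sum_t\big(\mathrm i\xi_t\cdot b-\tfrac12\xi_t^{\top}J\xi_t\big)-\sum_{t<s}\xi_s^{\top}J\xi_t\Big).\tag{2.1}
$$
Given a sequence of models, we abbreviate $\rho^{(n)}_{\theta_0+h/\sqrt n}$ to $\rho^{(n)}_h$.

**Definition 2.1** ([20]). The model is *QLAN* at $\theta_0$ if $\rho_h^{(n)}=e^{\mathcal L_h^{(n)}/2}\rho_0^{(n)}e^{\mathcal L_h^{(n)}/2}$ with Hermitian operators
$$
\mathcal L_h^{(n)}=h\cdot\Delta^{(n)}-\tfrac12(h^\top Jh)I+O_h^{(n)},
$$
where $J\ge0$, $\operatorname{Re}J>0$, and $\big((\Delta^{(n)},O_h^{(n)}),\rho_0^{(n)}\big)\rightsquigarrow N(0,J\oplus0)$ for each $h\in\mathbb R^d$.

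Throughout, $J^{(S)}:=\operatorname{Re}J$, and $W$ is a classical vector with law $N(0,(J^{(S)})^{-1})$.

A *smooth i.i.d. model* is a sequence $\rho_\theta^{\otimes n}$ with $\rho_\theta=e^{\mathcal L_\theta/2}\rho\, e^{\mathcal L_\theta/2}$ on a finite dimensional space. Here $\mathcal L_\theta$ is Hermitian, vanishes at $\theta_0$, is differentiable near $\theta_0$ and is twice differentiable at $\theta_0$. Its SLDs are $L_i=\partial_i\mathcal L_{\theta_0}$. We put $J_{ij}=\operatorname{Tr}\rho L_jL_i$ and require $J^{(S)}>0$. Such a model is QLAN [20, Theorem 2.10].

The model is *$\mathcal D$-invariant* if the real span of the $L_i$ is invariant under Holevo's commutation operator [10]. Equivalently, for every Hermitian $B$,
$$
\operatorname{Re}\operatorname{Tr}\rho L_iB=0\ \text{ for all }i\quad\Longrightarrow\quad \operatorname{Tr}\rho L_iB=0\ \text{ for all }i.\tag{2.2}
$$

**Definition 2.2.** An *estimator* of $h$ is a sequence of POVMs $M^{(n)}$ on $\mathbb R^d$, with laws $P_h^{(n)}=\operatorname{Tr}\rho_h^{(n)}M^{(n)}(\cdot)$. It is *regular with limit error $X$* if $P_h^{(n)}$ converges weakly to the law of $X+h$ for every $h$. The *local asymptotic minimax risk* is
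$$
\mathcal R(\ell):=\inf_{(M^{(n)})}\ \sup_{H,L}\ \liminf_{n\to\infty}\ \max_{h\in H}\int\min\{\ell(x-h),L\}\,P_h^{(n)}(dx),
$$
where $H$ runs over finite subsets of $\mathbb R^d$ and $L$ over positive numbers.

An estimator $\hat\theta$ of $\theta$ is covered by taking $\sqrt n(\hat\theta-\theta_0)$.

### 2.2. A bound for all QLAN models

**Theorem 2.3.** *Let the model be QLAN at $\theta_0$.*

(a) *If a regular estimator has an integrable limit error $X$, then for every convex $\ell:\mathbb R^d\to\mathbb R$,*
$$\mathbb E\,\ell(X-\mathbb EX)\ge\mathbb E\,\ell(W/11).$$

(b) *For every even convex $\ell:\mathbb R^d\to[0,\infty)$, we have $\mathcal R(\ell)\ge\mathbb E\,\ell(W/11)$.*

(c) *Some regular estimator has limit error $\sqrt2\,W$. Hence $\mathcal R(\ell)\le\mathbb E\,\ell(\sqrt2\,W)$ for every bowl-shaped $\ell$.*

By Strassen's theorem [16], part (a) says that $X-\mathbb EX=W/11+Y$ for a coupling with $\mathbb E[Y\mid W]=0$. The independent noise of Proposition 1.1 is thus replaced by conditionally centred noise. Part (c) is the familiar doubling construction [10], included to show that (b) has the right order for every model and every norm.

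The proof of (a) and (b) rests on a classical inequality. Below, $D(\cdot\|\cdot)$ is the relative entropy of laws or states, and $G$ is a standard normal vector in $\mathbb R^d$.

**Proposition 2.4.** *Let $X$ be integrable and centred, with $D(X+h\,\|\,X)\le|h|^2/2$ for all $h\in\mathbb R^d$. Then, for every convex $\ell:\mathbb R^d\to\mathbb R$,*
$$
\mathbb E\,\ell(X)\ge\mathbb E\,\ell(c_0G),\qquad c_0:=\frac{\log2}{2\sqrt2}.
$$

Distinct pure states have infinite relative entropy, so the hypothesis cannot be read off the model directly. We first blur $h$ by Gaussian noise of size $\varepsilon$. The relative entropy is then of order $|h|^2\log(1/\varepsilon)$, and the proposition gives a Gaussian lower bound of size $(\log(1/\varepsilon))^{-1/2}$. For small $\varepsilon$ this exceeds the noise that was added.

### 2.3. When the classical constant is valid

**Theorem 2.5.** *For a smooth i.i.d. model, the following are equivalent.*

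(i) *The model is $\mathcal D$-invariant at $\theta_0$.*

(ii) *$\mathcal R(\ell)\ge\mathbb E\,\ell(W)$ for every bowl-shaped $\ell$.*

(iii) *The limit error $X$ of every regular estimator satisfies $\mathbb P(X\in K)\le\mathbb P(W\in K)$ for every symmetric convex Borel set $K$.*

(iv) *The limit error $X$ of every regular estimator satisfies $\mathbb E(u\cdot X)^4\ge\mathbb E(u\cdot W)^4$ for every $u\in\mathbb R^d$.*

In particular, the best universal constant that can replace $1/11$ in Theorem 2.3 is strictly less than $1$.

The main step in (i)⇒(ii) is an inequality on Fock space. Let $d\gamma=\pi^{-m}e^{-|z|^2}dz$ on $\mathbb C^m$, and let $Z$ have law $\gamma$.

**Proposition 2.6.** *For every log-concave $\phi:\mathbb C^m\to[0,1]$ and every entire $f\in L^2(\gamma)$,*
$$
\int|f|^2\phi\,d\gamma\ \le\ \sup_{b\in\mathbb C^m}\mathbb E\,\phi\big(b+Z/\sqrt2\big)\int|f|^2d\gamma .
$$

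In other words, a Toeplitz operator with a bounded log-concave symbol is bounded by the supremum of its Weyl symbol. No symmetry of $\phi$ is assumed. For general symbols, the estimate of Berger and Coburn [4] requires a shorter smoothing time and a constant depending on $m$.

## 3. Applications to quantum statistics

### 3.1. Estimating many expectation values

Let $O_1,\dots,O_q$ be arbitrary observables in a smooth i.i.d. model. To first order, the largest error in their expectation values is the seminorm
$$
\|x\|:=\max_j\Big|\sum_ix^i\operatorname{Re}\operatorname{Tr}\rho L_iO_j\Big|.
$$
Let $\tilde O_j$ be the projection of $O_j$ onto the span of the SLDs, for the inner product $\operatorname{Re}\operatorname{Tr}\rho AB$. Let $(w_j)$ be centred normal with covariance $\operatorname{Re}\operatorname{Tr}\rho\tilde O_j\tilde O_k$. Then $\|W\|$ has the law of $w^*:=\max_j|w_j|$.

**Corollary 3.1.** *For every smooth i.i.d. model,*
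$$\tfrac1{11}\,\mathbb Ew^*\le\mathcal R(\|\cdot\|)\le\sqrt2\,\mathbb Ew^*.$$
*For the model of all faithful states, $\tilde O_j=O_j-(\operatorname{Tr}\rho O_j)I$ and the factor $1/11$ may be replaced by $1$. For that model and every $a>0$,*
$$
\mathbb P(w^*>a)\le\mathcal R\big(1\{\|\cdot\|>a\}\big)\le\mathbb P(\sqrt2\,w^*>a).
$$

Indeed, in the full model only scalars are orthogonal to all SLDs, so (2.2) holds. Thus incompatibility changes the optimal asymptotic width of simultaneous confidence intervals by a factor between $1$ and $\sqrt2$, at every faithful state and every confidence level.

### 3.2. Application to qubit state estimation

We return to the three models of [20, Section 3.2].

**Example 3.2** (All faithful states, and all pure states). Both models are $\mathcal D$-invariant, so
$$\mathbb E\,\ell(W)\le\mathcal R(\ell)\le\mathbb E\,\ell(\sqrt2\,W)$$
for all bowl-shaped $\ell$. For pure states and $\ell(x)=x^\top J^{(S)}x$, the risk is the Holevo bound $4=\mathbb E\,\ell(\sqrt2\,W)$ [8, 20]. Hence $\sqrt2$ cannot be lowered.

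**Example 3.3** (Two-dimensional faithful model). Let
$$\rho_\theta=\tfrac12\big(I+\theta^1\sigma_1+\theta^2\sigma_2+z_0\sqrt{1-|\theta|^2}\,\sigma_3\big),\qquad 0\le z_0<1.$$
At $\theta_0=(0,r)$ this model is $\mathcal D$-invariant only for $r=0$ [20]. The classical bound therefore holds at the centre and fails at every other point.

When $z_0=0$, the matrix $J$ is real. The SLDs then have a classical Gaussian limit and the Holevo and SLD bounds coincide. Even so, the fourth moment of the error in $\theta^1$ can be brought below its Gaussian value. The construction in Section A.5 measures the collective spin $\sigma_1$ after applying a unitary that is a nonlinear function of the collective spin $\sigma_3$, whose own law does not depend on $\theta$.

## 4. Concluding remarks

The likelihood ratio expansion of [20], with no further hypothesis, determines the minimax risk for all symmetric convex losses up to a universal rescaling of the error. Among smooth i.i.d. models, $\mathcal D$-invariance is exactly the condition under which the lower bound needs no rescaling.

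Two questions remain. One is the value of the best universal constant, which lies in $[1/11,1)$. The other is whether some universal constant works for all bowl-shaped losses in all QLAN models. Our comparison is in convex order and does not control small-ball probabilities.

## Supplementary material

## A. Proofs of main results

After a linear change of parameter we assume $J^{(S)}=I$. Then $W$ has the law of $G$, and $J=I+\mathrm iS$ with $S$ real and skew-symmetric.

### A.1. Proof of Proposition 2.4

By monotone convergence we may assume $\ell(x)=\max_{v\in T}\{v\cdot x-w(v)\}$ with $T$ finite. Ties are broken by a fixed ordering of $T$. Take $G$ independent of $X$, and let $U$ be the maximiser at $x=c_0G$. Then
$$
\mathbb E\,\ell(c_0G)+\mathbb Ew(U)=c_0\,\mathbb E\,U\cdot G.\tag{A.1}
$$

*Step 1: an integral formula.* For $\lambda\ge0$ put
$$
F(\lambda)=\max_{v\in T}\big\{v\cdot X-w(v)-\tfrac\lambda2|v-U|^2\big\}.
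$$
The maximiser $\hat v_\lambda$ also maximises $v\cdot(X+\lambda U)-w(v)-\lambda|v|^2/2$, so it is a function of $X+\lambda U$.

The function $F$ is continuous and piecewise affine, with slope $-|\hat v_\lambda-U|^2/2$. It starts at $\ell(X)$ and equals $U\cdot X-w(U)$ for large $\lambda$. Put $e(\lambda)=\mathbb E|\hat v_\lambda-U|^2$. Since $\mathbb E\,U\cdot X=0$,
$$
\mathbb E\,\ell(X)+\mathbb Ew(U)=\tfrac12\mathcal I,\qquad\mathcal I:=\int_0^\infty e(\lambda)\,d\lambda.\tag{A.2}
$$
In particular $\mathcal I<\infty$. By (A.1), it remains to show $\mathbb E\,U\cdot G\le\sqrt2\,\mathcal I/\log2$.

*Step 2: observing $U$ at increasing strength.* We have
$$\int_0^1\sum_{k\in\mathbb Z}2^{k+s}e(2^{k+s})\,ds=\mathcal I/\log2.$$
Fix $s$ for which the sum is at most $\mathcal I/\log 2$. For a large integer $N$, set $\lambda_k=2^{k+s-N}$ for $k\ge0$.

Let $Y_k=X_k+\lambda_kU$ for $k\ge1$, where the $X_k$ are independent copies of $X$, independent of $G$. Let $\mathcal F_k=\sigma(Y_1,\dots,Y_k)$, with $\mathcal F_0$ trivial, and put
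$$
u_k=\mathbb E[U|\mathcal F_k],\quad g_k=\mathbb E[G|\mathcal F_k],\quad m_k=\mathbb E|U-u_k|^2,\quad\Gamma_k=\mathbb E|g_k|^2 .
$$
For $k\ge1$ we have $m_k\le e(\lambda_k)$. Hence
$$
\Sigma:=\sum_{k\ge0}\lambda_km_k\le\lambda_0m_0+\mathcal I/\log2,
$$
and $m_k\to0$.

Conditionally on $\mathcal F_{k-1}$, compare the law of $Y_k$ given $U$ with that of $X_k+\lambda_ku_{k-1}$. The hypothesis bounds the conditional mutual information:
$$I(U;Y_k\mid\mathcal F_{k-1})\le\tfrac12\lambda_k^2m_{k-1}.$$
A law with mean $b$ has relative entropy at least $|b|^2/2$ with respect to $N(0,I)$. By data processing and the chain rule,
$$
\Gamma_k\le2I(G;Y_1,\dots,Y_k)\le2I(U;Y_1,\dots,Y_k)\le\sum_{j=1}^k\lambda_j^2m_{j-1}.
$$

*Step 3: summation.* The weights $1/\lambda_k$ decrease to zero, so summation by parts gives
$$
\sum_{k\ge1}\frac{\Gamma_k-\Gamma_{k-1}}{\lambda_k}\le\sum_{k\ge1}\lambda_km_{k-1}=2\Sigma .
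$$
Also $\sum_{k\ge1}\lambda_k(m_{k-1}-m_k)=\Sigma+\lambda_0m_0$. Now $u_k\to U$ in $L^2$, $g_0=0$, and martingale increments are orthogonal. Two applications of the Cauchy–Schwarz inequality give
$$
\begin{aligned}
\mathbb E\,U\cdot G&=\sum_{k\ge1}\mathbb E\,(u_k-u_{k-1})\cdot(g_k-g_{k-1})\\
&\le\sum_{k\ge1}\sqrt{(m_{k-1}-m_k)(\Gamma_k-\Gamma_{k-1})}\le\sqrt{2\Sigma(\Sigma+\lambda_0m_0)} .
\end{aligned}
$$
Let $N\to\infty$, so that $\lambda_0m_0\to0$. This proves the required bound. ∎

### A.2. Limits of measurement outcomes

In the Hilbert–Schmidt space put $\psi_h^{(n)}=e^{\mathcal L_h^{(n)}/2}(\rho_0^{(n)})^{1/2}$. Then $\operatorname{Tr}\rho_h^{(n)}O=\langle\psi_h^{(n)},O\psi_h^{(n)}\rangle$ for all operators $O$.

**Lemma A.1.** *Under QLAN,*
$$\langle\psi_h^{(n)},\psi_k^{(n)}\rangle\to\exp\big(-\tfrac18|h-k|^2+\tfrac{\mathrm i}4k^\top Sh\big).$$

*Proof.* Let $E_h=\exp(h\cdot\Delta^{(n)}/2-|h|^2/4)$. Expand $\operatorname{Tr}\rho_0^{(n)}(e^{\mathcal L_h^{(n)}/2}-E_h)^2$ into four traces. Each tends to $1$, by (2.1) for $(\Delta^{(n)},O_h^{(n)})$ with arguments $-\frac{\mathrm i}2(h,1)$ or $-\frac{\mathrm i}2(h,0)$. Hence $\psi_h^{(n)}-E_h(\rho_0^{(n)})^{1/2}\to0$ in norm. Another use of (2.1) gives the stated limit for $\operatorname{Tr}\rho_0^{(n)}E_hE_k$. ∎

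It follows that
$$
\limsup_n\|\rho_h^{(n)}-\rho_k^{(n)}\|_1\le2\big(1-e^{-|h-k|^2/4}\big)^{1/2}\le|h-k|.\tag{A.3}
$$
Suppose that, along a subsequence, $P_h^{(n)}$ converges weakly for all $h\in\mathbb Q^d$. By (A.3) it then converges for all $h$, to probability measures with $\|P_h-P_k\|_1\le|h-k|$. We call $(P_h)$ a *limit family*.

From now on let
$$
\varepsilon=\frac1{100},\qquad\nu=\sqrt{1+\varepsilon^2},\qquad\Lambda=\frac1\nu\log\frac{\nu+1}{\varepsilon}<5.3 .
$$

**Lemma A.2.** *For a limit family, the mixtures $Q_h=\mathbb E\,P_{h+\varepsilon G}$ satisfy $D(Q_h\|Q_k)\le\Lambda|h-k|^2/2$.*

*Proof.* Let $e$ be the unit vector in the direction of $h-k$. By joint convexity we may condition on the component of $G$ orthogonal to $e$. So it suffices to prove, for all $k$ and $t$ and a scalar standard normal $g$, that
$$
D\big(\mathbb E\,P_{k+(t+\varepsilon g)e}\,\big\|\,\mathbb E\,P_{k+\varepsilon ge}\big)\le\Lambda t^2/2.\tag{A.4}
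$$

Let $|t\rangle$ be the one-mode coherent vector of real amplitude $t/2$. These vectors have dense span, and $\langle t|s\rangle=e^{-(t-s)^2/8}$. By Lemma A.1, the inner products of the vectors $\varphi_t^{(n)}=e^{-\mathrm it\,e^\top Sk/4}\psi^{(n)}_{k+te}$ converge to $\langle t|s\rangle$.

Take a free ultrafilter on the subsequence. For $f\in C_0(\mathbb R^d)$ define
$$
\langle t|E(f)|s\rangle=\lim\Big\langle\varphi_t^{(n)},\Big(\int f\,dM^{(n)}\Big)\varphi_s^{(n)}\Big\rangle .
$$
Convergence of the inner products shows that $E$ is a well-defined positive contraction from $C_0(\mathbb R^d)$ to the bounded operators. It is given by a positive operator measure with $\langle t|E(\cdot)|t\rangle=P_{k+te}$. These are probability measures, so $E(\mathbb R^d)=I$.

By monotonicity under measurements, the left side of (A.4) is at most $D(\sigma_t\|\sigma_0)$, where $\sigma_t=\mathbb E\,|t+\varepsilon g\rangle\langle t+\varepsilon g|$. Take quadratures $q,p$ with $[q,p]=2\mathrm i$. The state $\sigma_t$ is Gaussian with mean $(t,0)$ and covariance $\operatorname{diag}(\nu^2,1)$. Thus
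$$
\sigma_0\propto\exp\Big(-\frac\beta4\big(q^2/\nu+\nu p^2\big)\Big),\qquad\beta=\log\frac{\nu+1}{\nu-1}=2\nu\Lambda .
$$
Since $\sigma_t$ and $\sigma_0$ have equal entropy, $D(\sigma_t\|\sigma_0)=\beta t^2/(4\nu)=\Lambda t^2/2$. ∎

### A.3. Proof of Theorem 2.3

*Part (a).* Take $G$ independent of $X$. Lemma A.2 gives
$$
D(X+\varepsilon G+h\,\|\,X+\varepsilon G)\le\Lambda|h|^2/2\quad\text{for all }h.\tag{A.5}
$$
The rest of this part uses only (A.5) and integrability. We may assume that $X$ is centred and that $\ell$ is a maximum of finitely many affine functions.

Put $c_1=c_0/\sqrt\Lambda>0.106$, $c=c_1-\varepsilon>1/11$ and $\vartheta=\varepsilon/c_1$. Proposition 2.4, applied to $\sqrt\Lambda(X+\varepsilon G)$, shows that $X+\varepsilon G$ dominates $c_1G$ in convex order. Since $(1-\vartheta)c_1=c$ and $(1-\vartheta)\varepsilon=\vartheta c$,
$$
\mathbb E\,\ell(cG)\le\mathbb E\,\ell\big((1-\vartheta)X+\vartheta cG\big)\le(1-\vartheta)\,\mathbb E\,\ell(X)+\vartheta\,\mathbb E\,\ell(cG).
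$$
Hence $\mathbb E\,\ell(X)\ge\mathbb E\,\ell(cG)$. The function $t\mapsto\mathbb E\,\ell(tG)$ is even and convex, so this is at least $\mathbb E\,\ell(G/11)$.

*Part (b).* The directions along which $\ell$ is constant form a subspace. On its orthogonal complement $\ell$ grows at least linearly, being even and convex. Restrict $h$ to that complement and project the estimator onto it. We may thus assume that $\ell$ grows at least linearly on $\mathbb R^d$.

Let $\mathcal R(\ell)<r<\infty$, and let $H_j$ be finite sets increasing to $\mathbb Q^d$. There are an estimator and indices $n_j\uparrow\infty$ such that
$$\int\min\{\ell(x-h),j\}\,P_h^{(n_j)}(dx)\le r\qquad(h\in H_j).$$
These laws are tight for each rational $h$. A diagonal argument gives a limit family with $\int\ell(x-h)P_h(dx)\le r$, first for rational $h$, and then for all $h$ by truncation and continuity.

Let $k$ be uniform on $[-R,R]^d$, and let $\mu_{R,h}$ be the law of $x-k$ when $x\sim P_{k+h}$. Then $\int\ell\,d\mu_{R,0}\le r$. Along some sequence $R\to\infty$, therefore, $\mu_{R,0}$ converges to the law of a vector $X$ with $\mathbb E\,\ell(X)\le r$. In particular $X$ is integrable.

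Shifting the cube by $h$ changes its uniform law by $o(1)$ in total variation. Hence $\mu_{R,h}$ converges to the law of $X+h$, and $\mathbb E\,\mu_{R,h+\varepsilon G}$ to that of $X+\varepsilon G+h$. By Lemma A.2 and joint convexity,
$$D(\mathbb E\,\mu_{R,h+\varepsilon G}\,\|\,\mathbb E\,\mu_{R,\varepsilon G})\le\Lambda|h|^2/2 .$$
Lower semicontinuity now gives (A.5). By the proof of (a), and because $\ell$ is even and convex,
$$r\ge\mathbb E\,\ell(X)\ge\mathbb E\,\ell(\mathbb EX+G/11)\ge\mathbb E\,\ell(G/11).$$

*Part (c).* By (B3), $(\Delta^{(n)},\rho_h^{(n)})\rightsquigarrow N(h,J)$. Add an ancilla in the complex conjugate state $\overline{\rho_0^{(n)}}$, and put
$$C_j=\Delta_j^{(n)}\otimes I+I\otimes\overline{\Delta_j^{(n)}}.$$
The list $C$ converges in the sense of (2.1) to $N(h,J+\bar J)=N(h,2I)$.

Fix $v>0$. Measure $C_1,\dots,C_d$ in succession, with Kraus operators $K_y=(2\pi v)^{-1/4}e^{-(C_j-y)^2/4v}$. In an eigenbasis of $C_j$ one checks that
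$$
\int e^{\mathrm i\eta y}K_yOK_y\,dy=e^{-v\eta^2/2}\,\mathbb E\big[e^{\mathrm i(\eta/2+\zeta)C_j}Oe^{\mathrm i(\eta/2-\zeta)C_j}\big],\qquad\zeta\sim N(0,1/(4v)).
$$
By (2.1) and dominated convergence, the outcome converges in law to $N(h,(2+v)I)$. Letting $v=v_n\to0$ slowly enough gives the limit $N(h,2I)$ for all rational $h$, and by (A.3) for all $h$. The risk bound follows by integrating over sublevel sets, whose boundaries are Lebesgue null. ∎

### A.4. Proof of Proposition 2.6

Write $\phi=e^{-V}$ and $a(z)=\mathbb E\,\phi(z+Z/\sqrt2)$. We may assume that $\phi$ is not almost everywhere zero and, after a change on a null set, that $V$ is lower semicontinuous.

*Step 1: reductions.* By monotone convergence we may add $\delta|z|$ to $V$. Infimal convolution with $k|z|$, followed by mollification, then approximates $\phi$ in $L^1(dz)$ and $a$ uniformly. So assume that $V\ge0$ is smooth and convex, tends to infinity, and has bounded derivatives of every positive order.

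Now $a$ attains its maximum. The unitary map $f\mapsto f(z+b)e^{-\bar b\cdot z-|b|^2/2}$ translates the measure $|f|^2d\gamma$, so we may place the maximum at $0$.

For $0\le s\le1$ let
$$
\phi_s(z)=e^{-V_s(z)}:=\mathbb E\,\phi\big(sz+\sqrt{(1-s^2)/2}\;Z\big).
$$
Then $\phi_0=a(0)$ and $\phi_1=\phi$. Each $V_s$ is convex by (B1). Every derivative of $\phi$ is $O(\phi)$, so $V_s$ has bounded derivatives of every positive order. By the heat equation,
$$
|\partial_s^j\phi_s|\le C_j(1+|z|)^j\phi_s,\qquad\text{and hence}\qquad\phi_t\le e^{C_1|t-s|(1+|z|)}\phi_s.\tag{A.6}
$$
Since $\nabla a(0)=0$, we have $\partial_s\phi_s=0$ at $s=0$. With $\partial_j=\partial/\partial z_j$, direct differentiation gives
$$
s\,\partial_s\phi_s=\mathcal E\phi_s,\qquad s^2\partial_s^2\phi_s=\mathcal E(\mathcal E-1)\phi_s,\qquad\mathcal E:=\sum_j\big(z_j\partial_j+\bar z_j\bar\partial_j-\partial_j\bar\partial_j\big).
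$$

*Step 2: decay.* Let $\|\cdot\|_s$ be the norm of $L^2(\phi_s\gamma)$, and let $\Pi_s$ be the orthogonal projection onto its entire functions. Let $\mathcal A_s$ be the set of entire functions that lie in $L^2(e^{\eta|z|}\phi_s\gamma)$ for some $\eta>0$. It is closed under multiplication by $z_j$. It is also closed under $\partial_j$, by Cauchy's estimate on balls of radius $1/(1+|z|)$.

We claim that $\Pi_sw\in\mathcal A_s$ whenever $w$ is smooth and $w,\bar\partial w\in L^2(e^{\eta|z|}\phi_s\gamma)$ for some $\eta>0$. The argument is that of [6]. Put $v=w-\Pi_sw$ and
$$\chi=\eta R\tanh\big(\sqrt{1+|z|^2}/R\big),\qquad R\ge1.$$
After decreasing $\eta$, we have $|\bar\partial\chi|\le1/4$, and the complex Hessian of $\chi$ is at least $-I/2$, uniformly in $R$. The function $ve^\chi$ is orthogonal to the entire functions in $L^2(e^{-\chi}\phi_s\gamma)$. By (B2),
$$
\int|v|^2e^\chi\phi_s\,d\gamma\le2\int|\bar\partial w+v\bar\partial\chi|^2e^\chi\phi_s\,d\gamma\le\int\big(4|\bar\partial w|^2+\tfrac14|v|^2\big)e^\chi\phi_s\,d\gamma .
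$$
Absorb the last term and let $R\to\infty$. This proves the claim.

*Step 3: the basic estimate.* Fix $s\in(0,1)$ and $f\in\mathcal A_s$. Define lists of length $2m$ by
$$
(\mathrm d_\alpha)=(\partial_1,\dots,\partial_m,\bar\partial_1,\dots,\bar\partial_m),\qquad(u_\alpha)=(z_1f,\dots,z_mf,\partial_1f,\dots,\partial_mf).
$$
Let $k\in\mathcal A_s$, and let $g$ and its derivatives be bounded by polynomial multiples of $\phi_s$. The rule $\int\bar z_jF\,d\gamma=\int\partial_jF\,d\gamma$ gives
$$
\int f\bar k\,\mathcal Eg\,d\gamma=\sum_\alpha\int u_\alpha\bar k\;\mathrm d_\alpha g\,d\gamma.\tag{A.7}
$$
Put
$$
w=\sum_\alpha u_\alpha\,\mathrm d_\alpha V_s,\qquad\mathsf H(u,u')=\sum_{\alpha,\beta}u_\alpha\bar u'_\beta\;\mathrm d_\alpha\bar{\mathrm d}_\beta V_s .
$$
The form $\mathsf H$ is the Hermitian extension of the real Hessian of $V_s$, so it is positive semidefinite.

Taking $g=\phi_s$ in (A.7) gives
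$$
s\int f\bar k\,\partial_s\phi_s\,d\gamma=-\int w\bar k\,\phi_s\,d\gamma.\tag{A.8}
$$
Next use (A.7), then the relation $\mathrm d_\alpha(\mathcal E-1)=\mathcal E\,\mathrm d_\alpha$, and then the complex conjugate of (A.7):
$$
\begin{aligned}
s^2\int|f|^2\partial_s^2\phi_s\,d\gamma&=\sum_\alpha\int u_\alpha\bar f\,\mathcal E\,\mathrm d_\alpha\phi_s\,d\gamma=\sum_{\alpha,\beta}\int u_\alpha\bar u_\beta\,\mathrm d_\alpha\bar{\mathrm d}_\beta\phi_s\,d\gamma\\
&=\|w\|_s^2-\int\mathsf H(u,u)\,\phi_s\,d\gamma .
\end{aligned}
$$
The $u_\alpha$ are entire. Hence, for $c\in\mathbb C^m$,
$$
\Big|\sum_j\bar c_j\bar\partial_jw\Big|^2=|\mathsf H(u,(c,0))|^2\le\mathsf H(u,u)\sum_{j,l}c_j\bar c_l\,\partial_j\bar\partial_lV_s .
$$
By (B2) with weight $|z|^2+V_s$, we get $\|w-\Pi_sw\|_s^2\le\int\mathsf H(u,u)\phi_s\,d\gamma$. Therefore
$$
s^2\int|f|^2\partial_s^2\phi_s\,d\gamma\le\|\Pi_sw\|_s^2.\tag{A.9}
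$$

*Step 4: a convex function.* Fix a holomorphic polynomial $p$, and set
$$
\Psi(s)=\max_f\Big\{2\operatorname{Re}\int f\bar p\,\phi\,d\gamma-\|f\|_s^2\Big\},\tag{A.10}
$$
where $f$ runs over the entire functions in $L^2(\phi_s\gamma)$. The maximiser is $f_s=\Pi_s(p\phi/\phi_s)$. By (A.6) the norms $\|f_s\|_s$ are bounded, and by Step 2, $f_s\in\mathcal A_s$.

The function $\Psi$ is upper semicontinuous on $[0,1]$. Indeed, any sequence $t\to s$ has a subsequence along which $f_t$ converges locally uniformly. Fatou's lemma handles the norm in (A.10). The linear term converges, because its tails are uniformly small by Cauchy–Schwarz and (A.6).

For $s\in(0,1)$, form $w$ from $f=f_s$, and let $k=\Pi_sw/s$. This lies in $\mathcal A_s$ by Step 2. For $t$ near $s$, let $\psi(t)$ be the objective in (A.10) at time $t$, evaluated at $f_s+(t-s)k$. By (A.6), $\psi$ is smooth. Moreover $\psi\le\Psi$ and $\psi(s)=\Psi(s)$. By (A.8) and (A.9),
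$$
\psi''(s)=-\int|f_s|^2\partial_s^2\phi_s\,d\gamma-4\operatorname{Re}\int f_s\bar k\,\partial_s\phi_s\,d\gamma-2\|k\|_s^2\ge(-1+4-2)\|k\|_s^2\ge0 .
$$
So for $\delta>0$, the function $\Psi(t)+\delta t^2$ minus an affine function has no interior local maximum. Together with upper semicontinuity, this shows that $\Psi$ is convex on $[0,1]$.

*Step 5: conclusion.* Test (A.10) with $f_0$. Since $\partial_s\phi_s=0$ at $s=0$, we get $\Psi(t)\ge\Psi(0)-O(t^2)$. Convexity then gives $\Psi(1)\ge\Psi(0)$.

Now $\Psi(1)=\int|p|^2\phi\,d\gamma$. Testing with multiples of $p\neq0$ gives
$$\Psi(0)\ge\frac{\Psi(1)^2}{a(0)\int|p|^2d\gamma}.$$
Hence $\int|p|^2\phi\,d\gamma\le a(0)\int|p|^2d\gamma$. Polynomials are dense in Fock space, so the proposition follows. ∎

### A.5. Proof of Theorem 2.5

**(i)⇒(ii).** Let $\phi$ be a finite positive combination of even, Lipschitz, log-concave functions with values in $[0,1]$. We claim that for every $\eta>0$ there is a finite $H$ such that every estimator satisfies
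$$
\limsup_n\min_{h\in H}\int\phi(x-h)\,P_h^{(n)}(dx)\le\mathbb E\,\phi(W)+2\eta.\tag{A.11}
$$

We first work in the Gaussian model $N(h,J)$. An orthogonal change of coordinates splits $S$ into a zero block of size $c$ and $m$ blocks of size two, with eigenvalues $\pm\mathrm i\beta_j$, where $0<\beta_j\le1$. Identify the $j$th pair of coordinates, divided by $2\sqrt{\beta_j}$, with a complex number. Then $h=(x,z)\in\mathbb R^c\times\mathbb C^m$, and the state has density
$$
\sigma_h(x')=\mathsf n(x'-x)\;\mathbb E\,|z+\zeta\rangle\langle z+\zeta| .
$$
Here $\mathsf n$ is the standard normal density, $|z\rangle$ is the coherent vector of amplitude $z$, and $\zeta_j$ are independent centred Gaussians with variance $(\beta_j^{-1}-1)/4$ per real coordinate. In these coordinates $W$ has the law of $(\xi,\zeta+Z/\sqrt2)$, with $\xi\sim\mathsf n$ and all three terms independent.

For $y\in\mathbb R^d$ and $x'\in\mathbb R^c$,
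$$
\int\phi(y-h)\,\sigma_h(x')\,dh=\int\mathbb E\,\phi\big(y-(x',z)+(\xi,\zeta)\big)\,|z\rangle\langle z|\,dz\le\pi^m\,\mathbb E\,\phi(W)\,I.\tag{A.12}
$$
To see the inequality, apply Proposition 2.6 to each log-concave term, using (B1). Then note that for each such term $\phi'$, the function $b\mapsto\mathbb E\,\phi'(b+W)$ is even and log-concave, hence maximal at $0$.

For an integer $R$, let $E_R$ be the projection onto $x'\in[-R,R]^c$ and fewer than $R^2$ photons in each mode. Its trace, including integration over $x'$, is $(2R)^cR^{2m}$. Let $B_R$ be the set on which all $|x_i|$ and $|z_j|$ are at most $R-\sqrt R$. Then $\pi^m\operatorname{Tr}E_R/|B_R|\to1$.

For $h\in B_R$, each photon number has mean at most $(R-\sqrt R)^2+O(1)$ and variance $O(R^2)$. Chebyshev's inequality gives
$$\sup_{h\in B_R}\|\sigma_h-E_R\sigma_hE_R\|_1\le2\sup_{h\in B_R}\sqrt{\operatorname{Tr}\sigma_h(I-E_R)}\to0 .$$
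Let $(M_i)$ be any POVM with finitely many outcomes $y_i$. Replacing $\sigma_h$ by $E_R\sigma_hE_R$ and using (A.12), we obtain
$$
\frac1{|B_R|}\int_{B_R}\sum_i\phi(y_i-h)\operatorname{Tr}\sigma_hM_i\,dh\le\mathbb E\,\phi(W)+o(1),
$$
uniformly in the POVM. The integrands are equicontinuous in $h$. So a large $R$ and a fine finite net $H\subset B_R$ give, for all such POVMs,
$$
\min_{h\in H}\sum_i\phi(y_i-h)\operatorname{Tr}\sigma_hM_i\le\mathbb E\,\phi(W)+\eta.\tag{A.13}
$$

The map $y\mapsto(\phi(y-h))_{h\in H}$ has bounded range. Hence any estimator can be rounded to a fixed finite set, changing each $\phi(y-h)$, $h\in H$, by at most $\eta$. Take a subsequence realising the upper limit in (A.11), and a further one along which the rounded estimator has a limit family. By (B4), that family arises from a POVM on $N(h,J)$. Thus (A.13) proves (A.11).

Now let $\ell$ be bowl-shaped, and put $K_j=\{\ell\le j\delta\}$. Take
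$$\phi=\delta\sum_{j=1}^qe^{-k\operatorname{dist}(\cdot,K_j)},$$
where empty sets contribute zero. Then $\min\{\ell,q\delta\}\ge q\delta-\phi$, so (A.11) gives $\mathcal R(\ell)\ge q\delta-\mathbb E\,\phi(W)$. As $k\to\infty$, the right side tends to $\delta\sum_{j\le q}\mathbb P(\ell(W)>j\delta)$. Let $q\to\infty$ and then $\delta\to0$.

**(ii)⇒(iii).** For open $K$, apply (ii) to the indicator of its complement. The portmanteau theorem gives
$$\mathbb P(X\notin K)\ge\mathcal R(1_{K^c})\ge\mathbb P(W\notin K).$$
For general $K$, use its open $\delta$-neighbourhoods and let $\delta\to0$.

**(iii)⇒(iv).** Apply (iii) to the slabs $\{|u\cdot x|\le a\}$ and integrate over $a$.

**(iv)⇒(i).** Suppose that (2.2) fails. Then there are $A=u\cdot L$ with $|u|=1$, and a Hermitian $B$, such that
$$
\operatorname{Re}\operatorname{Tr}\rho L_iB=0\ \text{ for all }i,\qquad\kappa:=\operatorname{Im}\operatorname{Tr}\rho AB\ne0 .
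$$
We may assume $\operatorname{Tr}\rho B=0$ and $\operatorname{Tr}\rho B^2=1$. Let $A^{(n)}$ and $B^{(n)}$ be the sums over the $n$ copies, divided by $\sqrt n$. By (B3), under $\rho_h^{(n)}$ they converge to a Gaussian pair $(\mathsf A,\mathsf B)$ with mean $(u\cdot h,0)$, identity real covariance, and $[\mathsf A,\mathsf B]=2\mathrm i\kappa$.

For $\tau>0$ put $g(b)=\frac\tau4e^{2b/\kappa}$, and measure the observable
$$e^{\mathrm ig(B^{(n)})}A^{(n)}e^{-\mathrm ig(B^{(n)})}.$$
Its characteristic function converges to the expectation of
$$
e^{\mathrm ig(\mathsf B)}e^{\mathrm i\xi\mathsf A}e^{-\mathrm ig(\mathsf B)}=e^{\mathrm i\xi\mathsf A/2}\,e^{\mathrm i[g(\mathsf B+\kappa\xi)-g(\mathsf B-\kappa\xi)]}\,e^{\mathrm i\xi\mathsf A/2}.
$$
To justify the convergence, approximate $e^{-\mathrm ig}$ in $L^2(N(0,1))$ by a trigonometric polynomial $p$, to which (2.1) applies. The error is controlled by $\operatorname{Tr}\rho_h^{(n)}|e^{-\mathrm ig}-p|^2(B^{(n)})$, which tends to the squared $L^2$ distance.

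Let $g_0$ be standard normal. For bounded continuous $f$, the expectation of $e^{\mathrm i\xi\mathsf A/2}f(\mathsf B)e^{\mathrm i\xi\mathsf A/2}$ is $e^{\mathrm i\xi u\cdot h-\xi^2/2}\,\mathbb Ef(g_0)$. This is (2.1) when $f$ is a character, and it extends by uniqueness of Fourier transforms of measures.

Hence the outcome converges in law to $u\cdot h+Y$, where the law of $Y$ does not depend on $h$:
$$
\mathbb Ee^{\mathrm i\xi Y}=e^{-\xi^2/2}\,\mathbb E\exp\Big(\mathrm i\tau F\,\frac{\sinh2\xi}2\Big),\qquad F=e^{2g_0/\kappa}.
$$
This function is smooth, so $Y$ has all moments. Let $k_j$ be the cumulants of $F$. Since $\frac12\sinh2\xi=\xi+\frac23\xi^3+O(\xi^5)$, the variance of $Y$ is $1+\tau^2k_2$ and its fourth cumulant is $-16\tau^2k_2+\tau^4k_4$. Therefore
$$
\mathbb E(Y-\mathbb EY)^4=3-10\tau^2\operatorname{Var}F+\tau^4\,\mathbb E(F-\mathbb EF)^4<3
$$
for small $\tau$. Fix such a $\tau$, and fix $\delta>0$ with $\mathbb E(Y-\mathbb EY)^4<3(1-\delta)^2$.

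It remains to estimate the whole vector $h$. Apply this measurement to $n'=\lfloor(1-\delta)n\rfloor$ copies, subtract $\mathbb EY$, and divide by $\sqrt{1-\delta}$. Call the result $T$.

The local parameter of these copies is $h\sqrt{n'/n}$. Replacing it by $h\sqrt{1-\delta}$ changes their state by $o(1)$ in trace norm, because the purification $e^{\mathcal L_\theta/2}\sqrt\rho$ is Lipschitz near $\theta_0$. Thus $T-u\cdot h$ converges in law to $(Y-\mathbb EY)/\sqrt{1-\delta}$.

Split the remaining copies into $d$ nearly equal groups, and measure $L_i$ on each copy in group $i$. Let $y_i$ be $\sqrt n$ times the sample mean. By the classical central limit theorem, $y$ converges in law to $N(h,(d/\delta)I)$, and it is independent of $T$.

The estimator $y+(T-u\cdot y)u$ is therefore regular. Its limit error satisfies $\mathbb E(u\cdot X)^4<3=\mathbb E(u\cdot W)^4$, so (iv) fails. ∎

## B. Quoted results

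We use the standard properties of relative entropy [15]: joint convexity, the chain rule, lower semicontinuity under weak convergence of laws, and monotonicity under measurements. We also use the following four results.

**(B1) Prékopa's theorem** [23]. Marginals of log-concave functions are log-concave. In particular, Gaussian averaging preserves log-concavity.

**(B2) Hörmander's estimate** [11], in the form of [7]. Let $\Phi$ be smooth and strictly plurisubharmonic on $\mathbb C^m$. Let $v\in L^2(e^{-\Phi})$ be smooth and orthogonal to the entire functions in that space. Suppose that, pointwise and for all $c\in\mathbb C^m$,
$$\Big|\sum_j\bar c_j\bar\partial_jv\Big|^2\le\Theta\sum_{j,l}c_j\bar c_l\,\partial_j\bar\partial_l\Phi .$$
Then $\int|v|^2e^{-\Phi}\le\int\Theta e^{-\Phi}$.

**(B3) The quantum third lemma** [20, Theorem 2.9 and Corollary 2.11]. Under QLAN, $(\Delta^{(n)},\rho_h^{(n)})\rightsquigarrow N(J^{(S)}h,J)$. In a smooth i.i.d. model, let $B_1,\dots,B_r$ be observables centred under $\rho$. Under $\rho_h^{(n)}$ their normalised sums converge to $N(b,\Sigma)$, where $b_j=\operatorname{Re}\operatorname{Tr}\rho\,(h\cdot L)B_j$ and $\Sigma_{jk}=\operatorname{Tr}\rho B_kB_j$.

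**(B4) The representation theorem** [8, Theorem 2.4, Remark 2.3 and Appendix C]. In a smooth $\mathcal D$-invariant i.i.d. model, suppose that $P_h^{(n)}$ converges weakly to $P_h$ for every $h$. Then a single POVM on the Gaussian model $N(J^{(S)}h,J)$ has outcome law $P_h$ for every $h$. As noted in [8], the rate $\sqrt n$ may be replaced by any increasing divergent rate, so the theorem applies to subsequences.
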